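# The Limits of Transfer for Group-Conditional Conformal Prediction under Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer conformal prediction uses source data to shorten prediction intervals when the target sample is small. Zhang et al. (2026) studied it under posterior drift, where all domains share a covariate distribution, and left group-conditional coverage open. We study the shortest expected length compatible with finite-sample coverage on every group of probability at least $\delta$, given $n$ target and $N$ source observations with bounded responses. For every countable class of groups and every distribution, this length lies between two values of one rate–distortion function, up to arbitrarily small slack in the length and in $\delta$. Its arguments are of order $(n,n+N)$ in the upper bound and $(n^2,(n+N)^2)$ in the lower bound, and none of the four orders can be improved. The upper bound comes from a randomized procedure that uses a working model and remains valid when that model is wrong.

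In a symmetric unimodal location model, approaching the oracle length for a class of metric entropy $H$ requires at least order $\sqrt H$ target labels, however large $N$ is. For monotone groups and uniform covariates on $\{0,1\}^p$, a source sample of size $N\gg2^p$ reduces the required number of labels from exponential in $p$ to $\exp(p^{1/2+o(1)})$, and the exponent $1/2$ is optimal.

**Keywords:** Group-conditional coverage; Lower bounds; Metric entropy; Posterior drift; Rate–distortion function.

## 1. Introduction

Conformal prediction converts any regression method into a set $\widehat C(X_{new})$ that contains $Y_{new}$ with probability at least $1-\alpha$ (Vovk et al., 2005). This probability is an average over the covariates. In applications one often wants the same guarantee within each member $B$ of a class $\mathcal B$ of groups.

One challenge is that the cost of this request depends on $\mathcal B$. Distribution-free pointwise coverage forces uninformative sets (Lei and Wasserman, 2014). For groups of probability at least $\delta$, Barber et al. (2021) settled two extremes. Near-oracle length is possible when the VC dimension is small relative to $\delta n$, up to logarithms. Nothing improves on a trivial construction when the class shatters almost every set of $2n+2$ points. Further guarantees for structured classes were given by Gibbs et al. (2025), Hore and Barber (2025) and Duchi (2025), and Tibshirani et al. (2026) related impossibility results to hypothesis testing. Many classes, including the monotone groups, fall between the two extremes.

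A second challenge is the scarcity of target labels. Auxiliary data have been used to stabilize marginal coverage (Bashari et al., 2025) and to reduce conditional coverage error (Chen and Li, 2026). Without target labels or structural assumptions, however, valid sets are nearly vacuous in the worst case (Doula, 2026). Under posterior drift, Zhang et al. (2026) give marginal and pointwise coverage bounds whose error terms involve the drift, the estimation error and the source sample size. They emphasize that the target sample need not be large. Their Section 4.2 asks for conditions that give a group-conditional guarantee.

We ask how far their conclusions extend to such a guarantee when no coverage error is allowed. The answer rests on a feature of posterior drift: source covariates reveal the geometry of the groups even when source responses cannot be trusted. Our contributions are as follows, with responses in $[0,1]$ and a countable class throughout.

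- We give a procedure that makes any proposed band group-conditionally valid in finite samples under arbitrary posterior drift. Drift and estimation error affect only its length (Theorem 2).
- We prove a lower bound for all valid procedures, for every class and distribution (Theorem 3). It matches the upper bound up to a small slack and a squaring of the sample sizes. The squaring cannot be removed from this comparison (Corollaries 4 and 8).
- In a symmetric unimodal location model, we show that approaching the oracle length needs at least order $\sqrt H$ target labels for a class of metric entropy $H$, even under a known positive bound on the drift. Order $H$ labels suffice for a Glivenko–Cantelli class once $N$ is large (Theorem 6).
- In the same model, we compute limiting lengths for four classes. For monotone groups, transfer saves a superpolynomial factor in target labels (Theorem 7).

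Several ingredients come from learning theory. Benedek and Itai (1991) characterized learning under a known covariate law by metric entropy. Gollakota et al. (2023) characterized testable learning by Rademacher complexity, up to a square, with a resampling argument that we also use. Rubinfeld and Vasilyan (2023) showed that testable learning of monotone functions is exponentially hard. Square-root thresholds in support size or VC dimension appear in Lee and Barber (2021) and Mutreja and Shafer (2023). We also use the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012; Jain et al., 2019) and the variational formula for conditional value-at-risk (Rockafellar and Uryasev, 2000). The new step is to combine these last two tools into a single quantity that bounds the optimal length from both sides and separates the roles of the two samples.

Section 2 fixes the criterion, Section 3 presents the procedure, and Section 4 states the results. Section 5 concludes, and the appendices contain the proofs.

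## 2. Preliminaries

### 2.1 Group-conditional validity

Covariates lie in a standard Borel space $\mathcal X$ and responses lie in $[0,1]$. The class $\mathcal B$ is a countable family of measurable sets that contains $\mathcal X$. Fix $\alpha\in(0,1/2]$ and $\delta\in(0,1)$, and write $a=\alpha\delta$.

We observe $n\ge1$ points from a target law $Q$ and $N\ge0$ points from one or more source laws, all independent. *Posterior drift* means that every source has covariate law $Q_X$. The conditional laws are unrestricted. A possibly randomized procedure is *valid* if, for all such laws and an independent $(X_{new},Y_{new})\sim Q$,

$$
\Pr\{Y_{new}\in\widehat C(X_{new})\mid X_{new}\in B\}\ge1-\alpha
\quad\text{for all }B\in\mathcal B\text{ with }Q_X(B)\ge\delta. \tag{1}
$$

Let $L_{n,N}=L_{n,N}(P,\mathcal B)$ be the infimum, over valid procedures, of the expected Lebesgue measure of $\widehat C(X_{new})$ when the target and all sources equal $P$. The procedure may be tuned to $P$. Thus $L_{n,N}$ measures the cost of certifying coverage, and lower bounds on it apply even when the regression function is known.

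**Remark 1** *A procedure tuned to $P$ can simulate its own source sample. If (1) were required for sources with arbitrary covariate laws, the optimal length would therefore be $L_{n,0}$ for every $N$. All gains from $N$ below are due to the shared covariate law.*

### 2.2 Bands and reference lengths

A *band* is a measurable function $\phi:\mathcal X\times[0,1]\to[0,1]$, where $\phi(x,y)$ is the probability of omitting $y$ at $x$. Its length is

$$
\operatorname{len}(\phi)=\mathbb E\int_0^1\{1-\phi(X,y)\}\,dy .
$$

Our main bounds hold for every $P$. Explicit consequences use the following model. It restricts only the law at which length is evaluated, and not the laws in (1).

**Assumption 1** *Under $P$, $Y=\mu(X)+\xi$ with $\xi$ independent of $X$ and $\kappa\le\mu\le1-\kappa$. The density $g$ of $\xi$ is continuous, even, supported on $[-\kappa,\kappa]$, and strictly decreasing on $[0,\kappa]$ to $g(\kappa)=0$.*

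Define $W(s)\in[0,2\kappa]$ by $\Pr\{|\xi|>W(s)/2\}=s$, and put

$$
\ell(u)=\min_{0\le t\le\alpha}(1-t)\,W\!\left(u\,\frac{\alpha-t}{1-t}\right),\qquad 0<u\le1. \tag{2}
$$

The function $\ell$ is continuous. Since $W'(0+)=-\infty$, the minimum occurs at some $t<\alpha$, so $\ell$ is strictly decreasing. By the Neyman–Pearson lemma, $\ell(1)=W(\alpha)$. This is the length of the *oracle band*

$$
\phi^\circ(x,y)=\mathbf 1\{|y-\mu(x)|>W(\alpha)/2\}.
$$

At the other end, $\ell(\delta)$ is the *trivial length* of Barber et al. (2021). It is obtained by ignoring $\mathcal B$ and randomizing a marginal interval of a stricter level.

## 3. Methodology

### 3.1 Certificates and their information cost

For a pool of covariates $S=(x_1,\dots,x_M)$, the *trace* of a group $B$ is $b=(\mathbf 1_B(x_i))_{i\le M}$. Write $\bar b$ for its mean and $\|z\|=M^{-1}\sum_i|z_i|$. Let $\mathcal T_\gamma(S)$ be the finite, nonempty set of traces with $\bar b\ge\gamma$. Fix a version of $P(\cdot\mid x)$, and let $P_S$ be the law that draws $X$ uniformly from the pool and then $Y\sim P(\cdot\mid X)$.

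For a band $\phi$ and a vector $t\in[0,1]^M$, define

$$
G(t)=\frac1M\sum_{i=1}^M\mathbb E_P\big[\{\phi(x_i,Y)-t_i\}_+\mid X=x_i\big],
\qquad
V(b,t)=\frac1M\sum_{i=1}^Mb_i(t_i-\alpha)+G(t).
$$

The elementary inequality

$$
b_i\phi\le b_it_i+(\phi-t_i)_+ \tag{3}
$$

shows that $V(b,t)$ bounds the excess miscoverage $\mathbb E_{P_S}[\mathbf 1_B(\phi-\alpha)]$. We call $t$ a *certificate*. The first term of $V$ involves the group but no responses. The second involves responses but no group.

The certificate $t=\mathbf 1-b$ is exact, but it requires full knowledge of the group. Allowing only $k$ nats of mutual information gives the rate–distortion quantity

$$
D_{k,\gamma}(\phi,S)=\Big[\sup_{\nu}\ \inf_{I(b;t)\le k}\mathbb E\,V(b,t)\Big]_+ .
$$

Here $\nu$ ranges over laws on $\mathcal T_\gamma(S)$, and the infimum is over joint laws of $(b,t)$ with $b\sim\nu$. Our benchmark is

$$
\Gamma_\gamma(k,M)=\inf_\phi\Big\{\operatorname{len}(\phi)+a^{-1}\,\mathbb E\,D_{k,\gamma}(\phi,S)\Big\},\qquad S\sim P_X^M. \tag{4}
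$$

### 3.2 Certified transfer prediction

The inputs are a band $\phi$, a working model $P(\cdot\mid x)$, and numbers $k\ge1$ and $\gamma\in[0,\delta)$. The band and the model may be fitted on separate data. For example, $\phi$ may be the interval of Zhang et al. (2026). Set $M=n+N$ and $\beta=4\sqrt{nk}$.

#### 3.2.1 Transferring step

Shuffle all target and source covariates uniformly at random to form $S$. Let $\mathcal I$ be the set of positions of the target points. Using $S$ alone, choose a probability measure $\pi$ on $[0,1]^M$ that attains

$$
Z=\max_\pi\ \min_{b\in\mathcal T_\gamma(S)}\int e^{-\beta V(b,t)}\,\pi(dt).
$$

The objective is weakly continuous in $\pi$ and measurable in $S$, so a measurable maximizer exists.

#### 3.2.2 Auditing step

Compare the target responses with the working model by computing

$$
\Delta(t)=\frac1n\sum_{i\in\mathcal I}\{\phi(x_i,Y_i)-t_i\}_+-G(t),
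$$

$$
U=\Big(-\frac{\log Z}{\beta}\Big)_++\frac1\beta\log\Big(1+\int e^{\beta\Delta(t)}\,\pi(dt)\Big).
$$

#### 3.2.3 Prediction step

Put $c_n=1/(2\sqrt n)+e^{-2M(\delta-\gamma)^2}$ and $\theta=(a-c_n)_+/(a+U)$. With an independent uniform variable $U_0$ on $[0,1]$, return

$$
\widehat C(x)=\{y\in[0,1]:\theta\,\phi(x,y)\le U_0\}. \tag{5}
$$

If $\phi$ represents an ordinary interval, (5) returns that interval with probability $\theta$ and the whole range otherwise.

## 4. Theoretical properties

### 4.1 Lower and upper bounds

**Theorem 2 (Coverage and length).** *For any inputs, the procedure (5) is valid. Under a target $Q$, its expected length is at most*

$$
\operatorname{len}(\phi)+a^{-1}\Big\{\mathbb E\,D_{k,\gamma}(\phi,S)+h+2\sqrt{k/n}+e^{-2(n+N)(\delta-\gamma)^2}\Big\},
$$

*where covariates are drawn from $Q_X$ and $h=\mathbb E\,d_{\rm TV}\{Q(\cdot\mid X),P(\cdot\mid X)\}$.*

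The term $h$ combines the drift with the error in fitting the working model. It need not be known and has no effect on validity.

**Theorem 3 (Lower bound on length).** *For every $P$, every $k>0$ and every integer $M\ge1$,*

$$
L_{n,N}\ge\Gamma_\delta(k,M)-a^{-1}\Big\{\frac n{\sqrt k}+\frac{2(n+N)}{\sqrt M}\Big\}.
$$

Taking $Q=P$ in Theorem 2 and optimizing over $\phi$ gives the main result.

**Corollary 4** *For every $\epsilon\in(0,\delta)$ there is an integer $C=C(\alpha,\delta,\epsilon)$ such that, for all $\mathcal B$, $P$, $N$ and $n\ge C$,*

$$
\Gamma_\delta\big(Cn^2,\ C(n+N)^2\big)-\epsilon\ \le\ L_{n,N}\ \le\ \Gamma_{\delta-\epsilon}\big(n/C,\ n+N\big)+\epsilon. \tag{6}
$$

No multiplicative constant is lost in the length. The target sample determines how much information about a group can be used, and source data only enlarge the pool on which the groups are examined. Unlike the lower bound of Barber et al. (2021), (6) requires no shattering condition and allows lengths strictly between the oracle and trivial values. Where their condition holds, their bound has the better dependence on $n$.

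### 4.2 Metric entropy and the number of target labels

Let $r_\gamma(k,M)$ be the expectation, over $S\sim P_X^M$, of the smallest $\|\cdot\|$-radius at which at most $e^k$ points of $[0,1]^M$ cover $\mathcal T_\gamma(S)$.

**Theorem 5 (Covering radii).** *Under Assumption 1, for all $k>0$, $M\ge1$ and $\gamma\in[0,\delta]$,*

$$
\omega\{r_\gamma(2k+2,M)\}\le\Gamma_\gamma(k,M)-\ell(1)\le a^{-1}r_\gamma(k,M).
$$

*The function $\omega$ is nondecreasing, positive on $(0,1]$, and depends only on $\alpha$, $\delta$ and $g$.*

**Theorem 6 (Target labels).** *Suppose Assumption 1 holds, and measure distance between sets by $P_X(B\triangle B')$.*

*(i) Suppose $\mathcal B$ contains $e^H$ groups of probability at least $\delta$ at pairwise distance at least $\epsilon>0$. For each $h\in(0,1]$ there is $c=c(\alpha,\epsilon,h,g)>0$ such that*

$$
L_{n,N}\ge\ell(1)+c\qquad\text{for all }N\text{ and all }n\le c\sqrt H .
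$$

*This remains true if (1) is required only when all sources equal $P$ and the target has covariate law $P_X$, regression function $\mu$, and $|dQ/dP-1|\le h$.*

*(ii) Suppose $\mathcal B$ is $P_X$-Glivenko–Cantelli and has an $\epsilon$-cover by at most $e^H$ sets, where $H\ge1$. Then*

$$
\limsup_{N\to\infty}L_{n,N}\le\ell(1)+a^{-1}\big(\epsilon+2\sqrt{H/n}\big).
$$

In part (i), the conditional densities differ by at most $hg(0)$. The sources therefore belong to the transferring set of Zhang et al. (2026) at that level. Even for such sources, the target sample must grow with the entropy of the class if the length is to approach that of the oracle.

### 4.3 Four classes of groups

A set $B\subseteq\{0,1\}^p$ is *monotone* if $x\in B$ and $x\le x'$ coordinatewise imply $x'\in B$. Such groups arise when an additional risk factor never removes an individual from a high-risk category. We write $A\ll A'$ for $A/A'\to0$.

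**Theorem 7 (Limiting lengths).** *Suppose Assumption 1 holds with $g$ fixed, $P_X$ is uniform, and $\delta<1/2$. Let $n\to\infty$ together with $p$ or $J$. Then the limits in Table 1 hold. In addition, for class (b), $L_{n,N}\to\ell(1/2)$ when $n\ll\log p\ll N$.*

**Table 1:** Sufficient conditions for the trivial and oracle limits. Each class also contains $\mathcal X$.

| Class | $L_{n,N}\to\ell(\delta)$ | $L_{n,N}\to\ell(1)$ |
|---|---|---|
| (a) Monotone subsets of $\{0,1\}^p$ | $\log n\ll\sqrt p$, or $n+N\le1.07^p$ | $\log n\gg\sqrt p\log p$ and $N\gg2^p$ |
| (b) The sets $\{x_j=1\}$ in $\{0,1\}^p$ | $n+N\ll\log p$ | $n\gg\log p$ |
| (c) All subsets of $\{1,\dots,J\}$ | $n\ll\sqrt J$ | $n\gg\sqrt J$ |
| (d) Subsets of $\{1,\dots,J^3\}$ of size at most $J$ | $n+N\ll\sqrt J$ | $n+N\gg\sqrt J$ |

Row (a) shows both the value and the limit of transfer. Without sources, even $1.07^p$ labels give only the trivial length. With enough source data, $\exp(\sqrt p\log^2p)$ labels give the oracle length. With $\exp\{o(\sqrt p)\}$ labels, no amount of source data helps. The other rows show that (6) cannot be tightened.

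**Corollary 8 (Sharpness).** *Let $\delta<1/2$ and $f(n)\to\infty$. Suppose that one argument on the left of (6) is divided by $f(n)$, or one argument on the right is multiplied by $f(n)$, with pool sizes rounded up. For small enough $\epsilon$, the resulting statement is false for every $C$.*

## 5. Conclusion and Future Work

Under posterior drift, a transferred band can be given a finite-sample group-conditional guarantee with no bound on the drift. Its optimal length is bracketed by (6), and neither side can be improved in order in terms of this benchmark. Source data can greatly reduce the number of target labels, but in the location model they cannot reduce it below the square root of the metric entropy.

The procedure establishes attainability. It is randomized, needs a good working model to be short, and solves a game that may be exponentially large. Efficient versions for structured classes and an extension to unbounded responses remain open. So does the factor $\log p$ in row (a) of Table 1.

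## Appendix A. Technical proofs

For a procedure and a law $P$, the *mean band* is $\phi(x,y)=\Pr\{y\notin\widehat C(x)\}$, with all data drawn from $P$. By Fubini's theorem, $\operatorname{len}(\phi)$ is the expected length of the procedure.

Let $(R,B)$ be a random pair with finitely many values, where $R$ is a covariate law, $B\in\mathcal B$ and $R(B)\ge\delta$. Let $w:\mathcal X\to[0,1]$. We say that the pair *imitates $w$ with error $\eta$* if the following two laws of $(X_1,\dots,X_{n+N+1},A_1,\dots,A_{n+1})$ are within $\eta$ in total variation.

1. Draw $(R,B)$, draw the $X_j$ i.i.d. from $R$, and set $A_j=\mathbf 1_B(X_j)$.
2. Draw the $X_j$ i.i.d. from $P_X$, and then draw $A_j\sim\mathrm{Bernoulli}\{w(X_j)\}$ independently.

We also use the following fact. For a $[0,1]$-valued random variable $F$ and $u\in[0,1]$, there are $t\in[0,1]$ and a $[0,1]$-valued function $\chi$ of $F$ with

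$$
\mathbb E\chi=u,\qquad \chi F=\chi t+(F-t)_+ . \tag{A.1}
$$

Indeed, take $t$ with $\Pr(F>t)\le u\le\Pr(F\ge t)$. Let $\chi$ equal $1$ above $t$, $0$ below $t$, and a suitable constant at $t$.

### A.1 Some lemmas

**Lemma 9** *Let $\phi$ be the mean band of a valid procedure, and suppose some pair imitates $w$ with error $\eta$. Then $\mathbb E_P[\psi(\phi-\alpha)]\le\eta$ for every $\psi(x,y)\in[0,1]$ with $\mathbb E_P(\psi\mid X=x)=w(x)$.*

**Lemma 10 (Pinning).** *Let $B$ be a random group with finitely many values and $P_X(B)\ge\delta$, and let $k>0$. There is a random variable $O$ with $I(B;O)\le k$ such that, given $O$, the pair $(P_X,B)$ imitates $w_O(x)=\Pr(x\in B\mid O)$ with an error $\eta_O$ satisfying $\mathbb E\eta_O\le n/(2\sqrt k)$. This holds for every $N$.*

**Lemma 11** *Suppose Assumption 1 holds.*

*(i) There is a nondecreasing function $\omega_0\ge0$, positive on $(0,1]$ and depending only on $\alpha$ and $g$, such that every band satisfies*

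$$
\operatorname{len}(\phi)\ge\ell(1)+\omega_0(\mathbb E_P|\phi-\phi^\circ|)-\alpha^{-1}(\mathbb E_P\phi-\alpha)_+ .
$$

*In particular, $L_{n,N}\ge\ell(1)$.*

*(ii) If some pair imitates $w$ with error $\eta$, then for every $u\in(0,1)$,*

$$
L_{n,N}\ge\ell(u)-\frac{\eta+\mathbb E_P|w(X)-u|}{\alpha u}.
$$

### A.2 Proofs of lemmas

**Proof of Lemma 9.** Define the kernels

$$
K(dy\mid x,1)=\frac{\psi(x,y)}{w(x)}P(dy\mid x),\qquad
K(dy\mid x,0)=\frac{1-\psi(x,y)}{1-w(x)}P(dy\mid x),
$$

using $P(dy\mid x)$ when a denominator vanishes. Given $(R,B)$, let every domain have covariate law $R$. Draw source responses from $P(\cdot\mid X)$ and target responses from $K\{\cdot\mid X,\mathbf 1_B(X)\}$. Treat the first $n$ points as the target sample and point $n+1$ as the test point. Validity, averaged over $(R,B)$, gives

$$
\mathbb E\big[A_{n+1}\big(\mathbf 1\{Y_{n+1}\notin\widehat C(X_{n+1})\}-\alpha\big)\big]\le0 .
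$$

Given the covariates and the $A_j$, the conditional expectation of the integrand lies in $[-\alpha,1-\alpha]$ and does not depend on $(R,B)$. Passing to the second law therefore changes the expectation by at most $\eta$. Under that law, the data are i.i.d. from $P$ and independent of the test point, and $\Pr(A_{n+1}=1\mid X_{n+1},Y_{n+1})=\psi$. The expectation is then $\mathbb E_P[\psi(\phi-\alpha)]$. ∎

**Proof of Lemma 10.** Let $X_1,X_2,\dots$ be i.i.d. from $P_X$ and independent of $B$. Put $A_j=\mathbf 1_B(X_j)$ and $O_j=(X_i,A_i)_{i\le j}$. Let $\lambda_j\in[0,\log2]$ be the conditional entropy of $A_j$ given $(X_j,O_{j-1})$.

Given $O_\tau$, compare the law of the next $n+1$ pairs with the product of its marginals. By exchangeability and the chain rule, the expected Kullback–Leibler divergence is

$$
d_\tau=\sum_{i=1}^{n+1}(\lambda_{\tau+1}-\lambda_{\tau+i}).
$$

With $T=\lfloor k/\log2\rfloor+1$, telescoping gives

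$$
\sum_{\tau=0}^{T-1}d_\tau\le\sum_{i=1}^{n+1}(i-1)\log2\le n^2\log2 .
$$

Hence some $\tau<T$ has $d_\tau\le n^2(\log2)^2/k\le n^2/(2k)$. Take $O=O_\tau$. Then $I(B;O)\le\tau\log2\le k$, and the inequalities of Pinsker and Jensen give $\mathbb E\eta_O\le n/(2\sqrt k)$. The $N$ source covariates are independent of everything else under both laws, so they add no error. ∎

**Proof of Lemma 11.** (i) Let $g_0=g\{W(\alpha)/2\}$. The noise tail has probability $\alpha$, length at most $1$ and density at most $g_0$, so $g_0\ge\alpha$. The functions $\phi-\phi^\circ$ and $g(y-\mu(x))-g_0$ never have opposite signs. Therefore

$$
\operatorname{len}(\phi)-W(\alpha)+\frac{\mathbb E_P\phi-\alpha}{g_0}
=\mathbb E\int_0^1|\phi-\phi^\circ|\,\Big|\frac{g(y-\mu(X))}{g_0}-1\Big|\,dy .
$$

Let $s=\mathbb E_P|\phi-\phi^\circ|$. Let $z(s)$ be the largest $z\in[0,1]$ with $\Pr\{|g(\xi)/g_0-1|<z\}\le s/2$. It is positive for $s>0$ because $\Pr\{g(\xi)=g_0\}=0$. The right side is at least $\omega_0(s)=sz(s)/\{2g(0)\}$, which proves the inequality. The last claim follows because $\mathcal X\in\mathcal B$ forces $\mathbb E_P\phi\le\alpha$ for the mean band of a valid procedure.

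(ii) Let $\phi$ be such a mean band, and put $\varphi(s)=\mathbb E\,\phi(X,\mu(X)+s)$ for $|s|\le\kappa$. Apply (A.1) to $F=\varphi(\xi)$. Define

$$
\psi=\chi w/u\quad\text{where }w\le u,\qquad
1-\psi=(1-\chi)\frac{1-w}{1-u}\quad\text{elsewhere}.
$$

Then $\mathbb E(\psi\mid X)=w$ and $\mathbb E|\psi-\chi|=\mathbb E|w-u|$. Lemma 9 gives

$$
u(t-\alpha)+\mathbb E\{\varphi(\xi)-t\}_+=\mathbb E[\chi(\phi-\alpha)]\le\eta':=\eta+\mathbb E|w-u| .
$$

Multiply $\varphi$ and $t$ by $\alpha u/(\alpha u+\eta')$ to obtain $\varphi'$ and $t'$. Then $ut'+\mathbb E\{\varphi'(\xi)-t'\}_+\le\alpha u$. Hence $t'\le\alpha$, and the function $q=(\varphi'-t')_+/(1-t')$ takes values in $[0,1]$ and satisfies $\mathbb Eq(\xi)\le u(\alpha-t')/(1-t')$. Since $1-\varphi'\ge(1-t')(1-q)$, the Neyman–Pearson lemma and (2) yield

$$
\ell(u)\le\int_{-\kappa}^{\kappa}(1-\varphi')\le\operatorname{len}(\phi)+\frac{\eta'}{\alpha u}. \qquad∎
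$$

### A.3 Proofs of theorems

**Proof of Theorem 2.** Under posterior drift, $S\sim Q_X^M$ and $\mathcal I$ is a uniform $n$-subset independent of $S$. Given both, the target responses are independent with laws $Q(\cdot\mid x_i)$.

Let $F_i$ be $[0,1]$-valued functions determined by $S$, and let $A=n^{-1}\sum_{i\in\mathcal I}F_i(Y_i)$. With $m_i=\mathbb E_Q(e^{sF_i(Y)/n}\mid X=x_i)$, Maclaurin's inequality gives $\mathbb E(e^{sA}\mid S)\le(M^{-1}\sum_im_i)^n$. Hoeffding's lemma then gives, for all real $s$,

$$
\mathbb E\big[e^{s\{A-\mathbb E(A\mid S)\}}\mid S\big]\le e^{s^2/(8n)},
\qquad\text{and hence}\qquad
\operatorname{Var}(A\mid S)\le\frac1{4n}. \tag{A.2}
$$

*Coverage.* If $c_n>a$, then $\theta=0$ and there is nothing to prove. Otherwise fix $B$ with $Q_X(B)\ge\delta$, let $b$ be its trace, and set

$$
v=\mathbb E_Q[\mathbf 1_B(\phi-\alpha)],\qquad
v_S=\frac1M\sum_ib_i\,\mathbb E_Q(\phi-\alpha\mid X=x_i).
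$$

On the event $\bar b\ge\gamma$, let $\rho$ be the probability measure proportional to $e^{-\beta V(b,t)}\pi(dt)$. It depends only on $S$. Put $\widehat v=\int\{V(b,t)+\Delta(t)\}\,\rho(dt)$. The definition of $Z$ and Jensen's inequality give

$$
\int e^{\beta\Delta}\,d\pi\ge Z\int e^{\beta(V+\Delta)}\,d\rho\ge Ze^{\beta\widehat v},
$$

so $U\ge\widehat v$.

The working model cancels in $V+\Delta$, and (3) gives $\mathbb E(\widehat v\mid S)\ge v_S$. By (A.2), $\operatorname{Var}(\widehat v\mid S)\le1/(4n)$. Also, $v_S$ has mean $v$ and variance at most $1/(4M)$. The expected positive part of a centered variable is at most half its standard deviation. Using Hoeffding's inequality for $\bar b$, we obtain

$$
\mathbb E(v-U)_+\le\frac1{4\sqrt M}+\frac1{4\sqrt n}+\Pr(\bar b<\gamma)\le c_n .
$$

Since $0\le\theta\le1$ and $\alpha Q_X(B)\ge a$,

$$
\theta\{\alpha Q_X(B)+v\}\le\alpha Q_X(B)-a+\theta(a+U)+(v-U)_+=\alpha Q_X(B)-c_n+(v-U)_+ .
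$$

The expectation of the left side is $\Pr\{X_{new}\in B,\ Y_{new}\notin\widehat C(X_{new})\}$. This proves (1).

*Length.* Consider any joint law with $b\sim\nu$ and $I(b;t)\le k$. Apply the Donsker–Varadhan inequality conditionally on $t$ and then average. This gives

$$
-\beta\,\mathbb EV(b,t)-k\le\log\max_t\sum_b\nu(b)e^{-\beta V(b,t)} .
$$

By the minimax theorem, the minimum over $\nu$ of the right side is $\log Z$. Thus $(-\beta^{-1}\log Z)_+\le D_{k,\gamma}(\phi,S)+k/\beta$.

For every $t$, the mean $\mathbb E\{\Delta(t)\mid S\}$ is at most $M^{-1}\sum_id_{\rm TV}\{Q(\cdot\mid x_i),P(\cdot\mid x_i)\}$, whose expectation is $h$. Jensen's inequality and (A.2) now give

$$
\mathbb EU\le\mathbb ED_{k,\gamma}+h+\frac{k+\log2}{\beta}+\frac\beta{8n}\le\mathbb ED_{k,\gamma}+h+\sqrt{k/n}.
$$

The expected length is at most $\operatorname{len}(\phi)+\mathbb E(1-\theta)$, and $1-\theta\le(U+c_n)/a$. ∎

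**Proof of Theorem 3.** Fix a valid procedure. Let $\phi$ and $\phi_S$ be its mean bands under $P$ and $P_S$.

*Step 1: a fixed pool.* Fix $S$ and a law $\nu$ on $\mathcal T_\delta(S)$, and represent each trace by one group. Apply Lemma 10 with $P_S$ in place of $P$. At each pool point $x$, apply (A.1) to $\phi_S(x,Y)$ with $u=w_O(x)$. This gives a threshold $t(x)$ and a function $\psi(x,\cdot)$ with conditional mean $w_O(x)$.

The vector $t=(t(x_i))_i$ is a function of $O$, so $I(b;t)\le k$. By (A.1) and Lemma 9,

$$
\mathbb E\{V(b,t)\mid O\}
=\mathbb E_{P_S}\big[w_O(t-\alpha)+(\phi_S-t)_+\big]
=\mathbb E_{P_S}[\psi(\phi_S-\alpha)]\le\eta_O ,
$$

where $V$ is formed with $\phi_S$. Since $\nu$ was arbitrary, $D_{k,\delta}(\phi_S,S)\le n/(2\sqrt k)$.

*Step 2: a random pool.* The definition of $V$ implies, for any two bands,

$$
|D_{k,\gamma}(\phi,S)-D_{k,\gamma}(\phi',S)|\le\mathbb E_{P_S}|\phi-\phi'| . \tag{A.3}
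$$

Let $S\sim P_X^M$ and $m=n+N$. By symmetry, $\mathbb E\,\mathbb E_{P_S}|\phi-\phi_S|=\mathbb E|(\phi-\phi_S)(x_1,Y_1)|$, where $Y_1\sim P(\cdot\mid x_1)$.

Changing one pool point moves $P_S$ by at most $1/M$ in total variation, and so moves $\phi_S$ by at most $m/M$ everywhere. At cost $m/M$, we may therefore replace $x_1$ in the pool by an independent copy, which makes the pool independent of the evaluation point.

At a fixed point $z$, bounded differences give $\operatorname{Var}\phi_S(z)\le m^2/(4M)$. Moreover, $m$ draws from $P_S$ with distinct pool indices are unconditionally i.i.d. from $P$, so $|\mathbb E\phi_S(z)-\phi(z)|\le m(m-1)/(2M)$. Altogether,

$$
\mathbb E\,\mathbb E_{P_S}|\phi-\phi_S|\le\min\Big\{1,\ \frac m{2\sqrt M}+\frac{m^2}M\Big\}\le\frac{2m}{\sqrt M}.
$$

Hence $\mathbb ED_{k,\delta}(\phi,S)\le n/\sqrt k+2m/\sqrt M$. Substituting $\phi$ into (4) completes the proof. ∎

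**Proof of Theorem 5.** For the oracle band,

$$
V(b,t)=\frac1M\sum_i\{(1-\alpha)b_it_i+\alpha(1-b_i)(1-t_i)\},
$$

which lies between $\alpha\|b-(\mathbf 1-t)\|$ and $\|b-(\mathbf 1-t)\|$. Taking $\mathbf 1-t$ to be the nearest center of an optimal cover gives $I(b;t)\le k$ and proves the upper bound.

For the lower bound, let $r(S)$ be the covering radius with at most $e^{2k+2}$ centers, and suppose $r(S)>0$. A maximal set of traces at pairwise distance at least $r(S)$ covers $\mathcal T_\gamma(S)$ at a smaller radius. It therefore has more than $e^{2k+2}$ elements. Let $\nu$ be uniform on it. If $I(b;t)\le k$, Fano's inequality shows that $\|b-(\mathbf 1-t)\|\ge r(S)/2$ with probability at least $1/2$. Thus

$$
\mathbb ED_{k,\gamma}(\phi^\circ,S)\ge d:=\alpha\,r_\gamma(2k+2,M)/4 .
$$

For any band, put $s=\mathbb E_P|\phi-\phi^\circ|$ and $\bar D=\mathbb ED_{k,\gamma}(\phi,S)$. By (A.3), $s+\bar D\ge d$. Since $V(\mathbf 1,t)\ge\mathbb E_{P_S}\phi-\alpha$, we also have $\bar D\ge(\mathbb E_P\phi-\alpha)_+$. Lemma 11(i) gives

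$$
\operatorname{len}(\phi)+\frac{\bar D}a-\ell(1)\ge\omega_0(s)+\frac{1-\delta}a\bar D\ge\min\Big\{\omega_0(d/2),\ \frac{(1-\delta)d}{2a}\Big\}.
$$

The last expression defines $\omega$. ∎

**Proof of Theorem 6.** (i) By taking $c\le1/2$, we may assume $H\ge4$. Let $B$ be uniform on the separated groups, and apply Lemma 10 with $k=H/4$. Write $w=w_O$. Fano's inequality gives

$$
2\,\mathbb E[w(X)\{1-w(X)\}]=\mathbb E|\mathbf 1_B(X)-w(X)|\ge\epsilon/4 ,
$$

where $X\sim P_X$ is independent of $(B,O)$.

Given $O$, apply Lemma 9 with $\psi=w+hw(1-w)(\phi^\circ-\alpha)$. In its proof the sources equal $P$, and the targets satisfy

$$
dQ/dP=1+h(\mathbf 1_B-w)(\phi^\circ-\alpha).
$$

This ratio is within $h$ of $1$ and is even in the noise, so only the restricted form of validity is used.

Let $s=\mathbb E_P|\phi-\phi^\circ|$ for the mean band $\phi$. We have $\mathbb E_P[\psi(\phi^\circ-\alpha)]=h\alpha(1-\alpha)\mathbb E_P[w(1-w)]$. Averaging over $O$ yields

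$$
h\alpha(1-\alpha)\epsilon/8\le s+n/\sqrt H .
$$

For small $c$, this bounds $s$ away from zero. Validity at $Q=P$ gives $\mathbb E_P\phi\le\alpha$, and Lemma 11(i) finishes the proof.

(ii) For a fixed set $B'$, we have $\mathbf 1_{B\triangle B'}=\mathbf 1_{B'}+(1-2\cdot\mathbf 1_{B'})\mathbf 1_B$. The class $\{B\triangle B':B\in\mathcal B\}$ thus has the same Rademacher averages as $\mathcal B$, and by symmetrization it is also Glivenko–Cantelli. Applying this to each center of the cover gives $\limsup_Mr_0(H,M)\le\epsilon$. Now use Theorems 2 and 5 with $k=H$ and $\gamma=0$. ∎

## Appendix B. Verification for the four classes

**Proof of Theorem 7.** We begin with three observations.

*Constant certificates.* Let $t$ attain the minimum in (2), and put $s=u(\alpha-t)/(1-t)$. The band $t+(1-t)\mathbf 1\{|y-\mu(x)|>W(s)/2\}$ has length $\ell(u)$, and $V(b,t\mathbf 1)=(\alpha-t)(u-\bar b)$. Hence

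$$
\Gamma_\gamma(k,M)\le\ell(u)+a^{-1}\,\mathbb E\Big(u-\min_{b\in\mathcal T_\gamma(S)}\bar b\Big)_+ . \tag{B.1}
$$

Apply Theorem 2 with $k=1$ and $u=\delta$, let $n\to\infty$, and then let $\gamma\uparrow\delta$. This gives $\limsup L_{n,N}\le\ell(\delta)$ for every class. Also, $L_{n,N}\ge\ell(1)$ by Lemma 11(i). Each entry of Table 1 therefore needs only one inequality.

*Shattered pools.* Suppose that $M$ i.i.d. covariates are distinct and shattered by $\mathcal B$ with probability tending to one, and that $n+N\ll\sqrt M$. Let $R$ be their empirical law. Let $B$ contain exactly the first $\lceil\delta M\rceil$ of them, with $B=\mathcal X$ if no such group exists. This pair imitates the constant $\lceil\delta M\rceil/M$ with error at most $(n+N+1)^2/M+o(1)$, because the two laws can be coupled unless shattering fails or an index repeats. Lemma 11(ii) gives $L_{n,N}\to\ell(\delta)$.

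*Tests.* Let $0<\epsilon\le\alpha$. Suppose a test accepts with probability at least $1-\epsilon$ under $P$. Suppose it accepts with probability at most $\epsilon$ whenever some group with $Q_X(B)\ge\delta$ has $\mathbb E_Q[\mathbf 1_B(\phi^\circ-\alpha)]>\epsilon$. Use (5) with the band $\phi^\circ$, taking $\theta=a/(a+\epsilon)$ on acceptance and $\theta=0$ otherwise. If such a group exists, every conditional miscoverage is at most $\epsilon\le\alpha$. If none exists, validity follows from $\theta\{\alpha Q_X(B)+\epsilon\}\le\alpha Q_X(B)$. Hence $L_{n,N}\le\ell(1)+\epsilon+\epsilon/a$.

**Class (a), small pool.** Two independent covariates satisfy $X\le X'$ with probability $(3/4)^p$. Thus $M=\lceil1.15^p\rceil$ covariates are pairwise incomparable with probability tending to one. Monotone sets shatter such a collection. Since $1.07^2<1.15$, the second observation applies.

**Class (a), few labels.** We use random monotone formulas of the kind studied by Talagrand (1996) and Blum et al. (1998). Fix $u\in(\delta,1)$ and integers $s$ with $\log n\ll s\ll\sqrt p$. Let $B$ be the union of $T=\lceil-2^s\log(1-u)\rceil$ independent clauses. Each clause requires $s$ coordinates, drawn with replacement, to equal one.

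Write $\bar x$ for the mean coordinate of $x$. A clause contains $x$ with probability $\bar x^s$, and it contains both $x$ and $x'$ with probability $(\overline{x\wedge x'})^s$. Since $(2\bar X)^s\to1$ in probability, the function $w(x)=1-(1-\bar x^s)^T$ satisfies $\mathbb E|w(X)-u|\to0$.

Consider a law on binary vectors with marginal probabilities $p_i$ and pair probabilities $p_{ij}$. Its total variation distance from the product of its marginals is at most $3\sum_{i<j}(p_{ij}+p_ip_j)$. To see this, sum the absolute differences over the nonzero vectors. Under either law, the $i$th unit vector has probability between $p_i$ and $p_i$ minus the pair probabilities involving $i$. The vectors with two or more ones have total probability at most the sum of the pair probabilities.

If $A$ is the mean of $p$ independent Bernoulli$(q)$ variables, Hoeffding's lemma gives

$$
\mathbb EA^s\le q^s\,\mathbb Ee^{s(A-q)/q}\le q^se^{s^2/(8pq^2)} .
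$$

Apply the total variation bound to each clause, conditionally on $n+1$ covariates, and use the last display with $q=1/2$ and $q=1/4$. The resulting imitation error is $O(Tn^24^{-s})=o(1)$, for every $N$.

The same comparison for two covariates shows that $\operatorname{Var}P_X(B)\to0$, so $P_X(B)\to u$ in probability. Replacing $B$ by $\mathcal X$ when $P_X(B)<\delta$ adds $o(1)$ to the error. Lemma 11(ii) gives $\liminf L_{n,N}\ge\ell(u)$. Let $u\downarrow\delta$.

**Class (a), oracle length.** The Fourier–Walsh coefficients of a monotone indicator $F$ satisfy $\sum_{A\subseteq\{1,\dots,p\}}|A|\widehat F(A)^2\le\sqrt p$ (Bshouty and Tamon, 1996). For $\epsilon\in(0,1)$, truncation at degree $d=\lceil\sqrt p/\epsilon^2\rceil$ therefore has $L_2$ error at most $\epsilon$.

The truncations lie in the unit ball of a space of dimension at most $(p+1)^d$. This ball has an $\epsilon$-net of size at most $e^k$, where $k=(p+1)^d\log(3/\epsilon)=o(n)$. Clipping the net to $[0,1]$ gives an $L_1(P_X)$ cover of radius $2\epsilon$. Since $N\gg2^p$, the empirical law of the pool converges to $P_X$ in expected total variation. Hence $r_0(k,n+N)\le2\epsilon+o(1)$. Apply Theorems 2 and 5, and let $\epsilon\downarrow0$.

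**Class (b).** Choose $j$ uniformly and let $B=\{x_j=1\}$. Let $R$ have independent coordinates, with coordinate $j$ distributed as Bernoulli$(u)$ and the others fair.

For $m$ covariates and their $m$ membership indicators, the likelihood ratio of the first law to the second, with $w\equiv u$, is $2^m/p$ times the number of coordinates whose values match the indicators. Under the second law this number is Binomial$(p,2^{-m})$. The total variation distance is therefore at most $\sqrt{2^m/p}$.

Taking $u=\delta$ and $m=n+N+1$ in Lemma 11(ii) proves the trivial limit. For $u=1/2$ we have $R=P_X$, so the source covariates can be dropped and $m=n+1$. Thus $\liminf L_{n,N}\ge\ell(1/2)$ when $n\ll\log p$. If also $N\gg\log p$, Hoeffding's inequality and a union bound show that the expectation in (B.1) tends to zero for $u=1/2$. Theorem 2 then gives the matching upper bound. Finally, $r_0\{\log(p+1),M\}=0$, which gives the oracle limit when $n\gg\log p$.

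**Class (c).** Let $R=P_X$, and include each point in $B$ independently with probability $u\in(\delta,1)$. Replace $B$ by $\mathcal X$ if its probability is below $\delta$. The pair imitates $u$ with error at most $(n+1)^2/J+o(1)$. Lemma 11(ii) and $u\downarrow\delta$ give the trivial limit.

For the oracle limit we use identity testing (Valiant and Valiant, 2017). For any known law on $2J$ points and any $\epsilon>0$, a test with $C_\epsilon\sqrt J$ observations distinguishes it from all laws at total variation distance greater than $\epsilon$, with both error probabilities at most $\epsilon$. Applied to the target values of $(X,\phi^\circ(X,Y))$, this test satisfies the third observation.

**Class (d).** A sample of $J$ covariates is distinct, and hence shattered, with probability at least $1-1/J$. The second observation gives the trivial limit.

For the oracle limit, inspect $m=\min(n+N,J)\gg\sqrt J$ of the pooled covariates. Accept if they are distinct and the empirical target mean of $\phi^\circ$ is at most $\alpha+\epsilon/2$. Under $P$, the test accepts with probability tending to one.

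If a set of at most $J$ points has $Q_X$-probability at least $\delta$, then at least $\delta m/2\gg\sqrt J$ covariates fall in it with probability tending to one. By the birthday bound, two of them then coincide with probability tending to one, uniformly in $Q$. If $\mathbb E_Q\phi^\circ>\alpha+\epsilon$, the test rejects with probability tending to one by Hoeffding's inequality. The third observation applies. ∎

**Proof of Corollary 8.** Fix a density $g$ as in Assumption 1. By the Gilbert–Varshamov bound, there is $c=c(\delta)>0$ such that, for large $J$, the cube $\{0,1\}^J$ contains $e^{cJ}$ vectors of mean at least $(1+\delta)/2$ at pairwise distance at least $c$. Write $(k,M)$ for the modified arguments.

*Left side, first argument.* Take class (c) with $N=0$ and $k+1\ll J\ll n^2$. Then $M\gg J$, so the empirical law of the pool is close to uniform in total variation, and $r_\delta(2k+2,M)\ge c/3$ eventually. Theorem 5 gives $\Gamma_\delta(k,M)\ge\ell(1)+\omega(c/3)$, whereas $L_{n,N}\to\ell(1)$.

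*Left side, second argument.* Choose $N$ so large that $M\gg k$, and take class (d) with $J=M\ll(n+N)^2$. With probability tending to one, every binary vector is a trace. The same contradiction follows.

*Right side, first argument.* Take class (b) with $N=0$ and $n\ll\log p\ll k$. Theorem 5 bounds the benchmark by $\ell(1)$, whereas $L_{n,N}\to\ell(\delta)$.

*Right side, second argument.* Take class (b) with $N=0$ and $n\ll\log p\ll M$. By (B.1), the benchmark is at most $\ell(1/2)+o(1)$, whereas $L_{n,N}\to\ell(\delta)$.

In each case the gap is a positive constant that does not depend on $C$ or $\epsilon$. ∎
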